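\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[Bandits of few local linear parameters]{Stochastic continuum armed bandit problem of few local linear parameters in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a stochastic bandit problem on the unit ball of $\R^d$ in which the $k\ll d$ relevant linear parameters may change from arm to arm: the Hessian of the mean reward has rank $k$, but its range is not fixed. Such a reward can depend on all $d$ directions. We prove that if the rank equals $k$ almost everywhere on a slightly larger ball, then the set of gradients has $\eps$-covering number $O(\eps^{-k})$, with a constant independent of $d$. When the nonzero eigenvalues are bounded away from zero, this leads to a polynomial time algorithm with regret $\Ot(d^7+d^{\frac6{k+4}}n^{\frac{k+2}{k+4}})$ after $n$ rounds, and the exponent of $n$ is optimal. When they may vanish to a fixed finite order, we still obtain an exponent independent of $d$ and a factor polynomial in $d$. If the rank may drop on an open set, the regret can be linear for exponentially many rounds.
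\end{abstract}
\maketitle

\section{Introduction}
A player in a continuum armed bandit problem repeatedly chooses a point of a set in $\R^d$ and observes a noisy value of an unknown mean reward $r$ there. The regret is the total reward lost against a maximizer of $r$. Smoothness alone is of little help when $d$ is large: for Lipschitz rewards the regret after $n$ rounds can be of order $n^{\frac{d+1}{d+2}}$ \cite{Kl,BSY}.

\subsection*{Low dimensional models for high dimensional reward functions}
Tyagi, Stich and G\"artner \cite{TSG} assume that $r(x)=g(Ax)$ for an unknown $k\times d$ matrix $A$ and an unknown $C^2$ function $g$. Under a conditioning assumption on the gradients of $r$, they estimate the row space of $A$ and then play inside it. For $k\ge3$ their regret is $\mathrm{poly}(d)\,n^{\frac{k+1}{k+2}}$ up to logarithms. The estimation step builds on \cite{FSV,TC}, and a Gaussian process version appears in \cite{DKC}.

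This model has a local feature and a global one. Locally, the reward is curved in at most $k$ directions: $\rank\nabla^2r(x)\le k$. Globally, these directions are the same at every arm. We ask whether the second feature is needed.
\begin{quote}
\emph{Is the problem still $k$-dimensional if the $k$ directions depend on the arm?}
\end{quote}
There is then no subspace to recover. Moreover, the ball has exponentially many disjoint caps of constant height, which random samples never reach, and one might expect each cap to have relevant directions of its own. We show that this cannot happen as long as the rank is $k$ almost everywhere.

\subsection*{Other related work}
Later work has refined the fixed subspace model. The dependence on $d$ is studied for low-rank polynomials in \cite{HHK} and for ridge functions with a known link in \cite{RHJR}. Optimal rates for contextual single-index and multi-index bandits are obtained in \cite{MC,DBG,DDBG}. In \cite{KH} the subspace of a linear bandit changes with time, though not with the arm. Approximate low rank of gradients or Hessians is exploited in \cite{CJM,YYFL} for convex optimization and for finding stationary points. We know of no earlier guarantee for global optimization under a pointwise rank condition. The general bound for $C^2$ rewards applies, and has exponent $\frac{d+2}{d+4}$ \cite{LWS}.

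It is classical that a function with degenerate Hessian is affine along a family of flats \cite{CL,HN}; see \cite{JP} for a modern treatment. We need a quantitative complement to this fact, namely a bound on the size of the family that does not depend on $d$.

\subsection*{Our contributions}
We prove such a bound (Theorem~\ref{thm:geo}). It needs no conditioning assumption, and it applies to every real analytic function with Hessian of rank at most $k$. From it we derive an efficient algorithm with the optimal regret exponent $\frac{k+2}{k+4}$, for every $k\ge1$, when the Hessian is uniformly nondegenerate on its range (Theorem~\ref{thm:main}). A second algorithm allows degeneracies of finite order (Theorem~\ref{thm:deg}). We also show that the averaged conditioning of \cite{TSG} no longer suffices once the directions can move (Theorem~\ref{thm:low}).

\subsection*{Organization of the paper}
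Section~\ref{sec:setup} defines the problem. Section~\ref{sec:idea} explains the approach and states the results. Section~\ref{sec:analysis} contains the analysis and Section~\ref{sec:concl} concludes. Deferred proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}
The set of arms is the closed Euclidean unit ball $B\subset\R^d$. In round $t\le n$ the player chooses $x_t\in B$ and observes $r(x_t)+\eta_t$, where the $\eta_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma\le1$. Our assumptions on $r$ are made on the open ball $U$ of radius $1+\nu$ about the origin, for a fixed $0<\nu\le1$. Write $H=\nabla^2r$, and let $\sigma_i$ denote the $i$th largest singular value. We always assume that $r\in C^3(U)$ and
\begin{equation}\label{eq:smooth}
|r|\le1,\qquad|\nabla r|\le1,\qquad\|H\|\le1\qquad\text{on }U,
\end{equation}
where $\|\cdot\|$ is the operator norm. The third derivatives need not be bounded. For some $1\le k<d$, the structural assumption is
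\begin{equation}\tag{R}\label{R}
\rank H(x)=k\quad\text{for almost every }x\in U.
\end{equation}
By continuity the rank is then at most $k$ everywhere. To detect the relevant directions through noise, we use one of two conditioning assumptions, with $0<\alpha\le1$ and $q\ge1$.
\begin{itemize}
\item[(C)] $\sigma_k(H)\ge\alpha$ everywhere on $U$.
\item[(C$_q$)] $H$ is $1$-Lipschitz, and $\sigma_k(H)\ge\alpha\eps^q$ on at least half of the volume of every ball of radius $\eps$ contained in $B$, for every $\eps>0$.
\end{itemize}
The player knows $n,k,\nu,\alpha$, and $q$ where it applies.

For an example, split $x=(u,z)\in\R^j\times\R^{d-j}$ in an unknown orthonormal basis, with $2j<d$, and let
\[
r(x)=g(u)+\ip{z}{\phi(u)},\qquad H=\begin{pmatrix}*&D\phi^T\\ D\phi&0\end{pmatrix}.
\]
This is the model of \cite{TSG} plus a linear term whose coefficients vary with $u$. If \eqref{eq:smooth} holds and $\sigma_j(D\phi)\ge b$, then block inversion on the range of $H$ gives \eqref{R} and (C) with $k=2j$ and $\alpha=b^2/2$, whatever $g$ is. If the values of $\phi$ span $\R^{d-j}$, then $r$ is not a function of fewer than $d$ linear forms. Examples for (C$_q$) are given in Section~\ref{sec:alpha}.

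\medskip\noindent\textbf{Regret after $n$ rounds.}
Let $x^*$ maximize $r$ on $B$, and put $r^*=r(x^*)$. The regret is
\[
R(n)=\E\sum_{t=1}^n\big(r^*-r(x_t)\big).
\]
The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $k$ and $\nu$. The notation $\Ot(\cdot)$ also hides powers of $\log(nd/\alpha)$. We write $B(y,\eps)$ for an open ball and $\omega_j$ for the volume of the unit ball of $\R^j$. Recall that $\sqrt{j/2\pi}\le\omega_{j-1}/\omega_j\le\sqrt j$.

\section{Main idea and Results}\label{sec:idea}
At a point $x$ where $\rank H(x)=k$, let $P(x)$ be the orthogonal projection onto the range of $H(x)$. The \emph{leaf} of $x$ is
\[
L_x=(x+\ker H(x))\cap U .
\]
For $r(x)=g(Ax)$ the leaves are parallel to $\ker A$. In general they are not parallel, but they take over the role of $\ker A$. Part (a) of the next lemma is classical \cite{CL,HN}. We prove both parts in the appendix.

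\begin{lemma}\label{lem:leaf}
Assume \eqref{R}, and let $\rank H(x)=k$.
\begin{enumerate}
\item[(a)] The gradient $\nabla r$ is constant on $L_x$. There are a row-orthonormal $k\times d$ matrix $A$ and an affine map $Q$ from $L_x$ to the invertible symmetric $k\times k$ matrices such that
\[
H(y)=A^TQ(y)^{-1}A\qquad\text{for all }y\in L_x.
\]
In particular, the leaves partition the open set where the rank is $k$.
\item[(b)] Under \textup{(C)}, the map $P$ is $\Lambda$-Lipschitz on $B$, where $\Lambda=1/(\alpha\nu)$.
\end{enumerate}
\end{lemma}

Like the algorithm of \cite{TSG}, ours has two phases.
\begin{enumerate}
\item \textbf{PHASE 1} (Leaf recovery phase.) Starting at the origin, we move from leaf to neighbouring leaf until every leaf that meets $B$ is known approximately. The accuracy does not depend on $n$.
\item \textbf{PHASE 2} (Optimization phase.) From these estimates we build a list of parametrized patches of $B$. On one of them the reward is concave and nearly attains $r^*$. We run a convex bandit algorithm on each patch, and discard patches that fall behind.
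\end{enumerate}
The main difficulty is to show that PHASE 1 ends quickly. Under (C) the leaves form a $k$-dimensional family, but they lie in a space of flats whose covering numbers are exponential in $d$. Comparing volumes directly does not help, because a neighbourhood of a leaf far from the origin has exponentially small volume.

\subsection*{Main results}
We call the algorithm CAB-LLP, for local linear parameters.

\begin{theorem}\label{thm:main}
Under \eqref{R} and \textup{(C)}, algorithm CAB-LLP achieves
\[
R(n)=\Ot\Big(d^7\alpha^{-12k-60}+d^{\frac6{k+4}}\,\alpha^{-4}\,n^{\frac{k+2}{k+4}}\Big).
\]
For fixed $k$ and $\nu$, it runs in time polynomial in $n$, $d$ and $1/\alpha$.
\end{theorem}

\begin{theorem}\label{thm:deg}
Under \eqref{R} and \textup{(C$_q$)}, there is an algorithm with
$R(n)=\Ot\big(d^2\alpha^{-1}n^{1-\frac2{k+6q+8}}\big)$.
\end{theorem}

Both results rest on the following geometric theorem. Let $\cL$ be the set of leaves, and let $\cL(y,\eps)$ be the set of leaves that meet $B(y,\eps)$.

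\begin{theorem}\label{thm:geo}
Assume \eqref{R}. There is a measure $\mu$ on $\cL$ with $\mu(\cL)\le C$ such that, for all $y\in B$ and $0<\eps\le\nu/2$:
\begin{enumerate}
\item[(a)] $\mu(\cL(y,\eps))\ge c\,\eps^k$;
\item[(b)] the leaf of a uniformly random point of $B(y,\eps)$ has density at most $(\sqrt d/\eps)^k$ with respect to $\mu$.
\end{enumerate}
The constants $c,C$ depend only on $k$ and $\nu$.
\end{theorem}

Thus a random leaf, drawn from the right distribution, passes within $\eps$ of any given arm with probability at least $c\eps^k$, just as if the leaves were parallel. One consequence is that the local model is always close to a global one.

\begin{corollary}\label{cor}
Assume \eqref{R}, and let $0<\eps\le\nu$. Then $\nabla r(B)$ is covered by $C\eps^{-k}$ balls of radius $\eps$. There is a row-orthonormal matrix $A$ with at most $C\eps^{-k}$ rows such that $|r(x)-r(A^TAx)|\le\eps$ on $B$.
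\end{corollary}
\begin{proof}
If $|\nabla r(y)-\nabla r(y')|\ge\eps$, then $\cL(y,\eps/2)$ and $\cL(y',\eps/2)$ are disjoint, since $\nabla r$ is $1$-Lipschitz and constant on leaves. So a maximal $\eps$-separated subset of $\nabla r(B)$ has at most $C\eps^{-k}$ points. Let the rows of $A$ be an orthonormal basis of its span. Then $|(I-A^TA)\nabla r|\le\eps$ on $B$. Integrate along the segment from $A^TAx$ to $x$.
\end{proof}

The corollary is false if \eqref{R} is weakened to $\rank H\le k$. For $\nu\le1/4$, take $r(x)=\sum_i\varphi(x_i)$, where $\varphi$ vanishes on $(-\infty,0.9]$ and $\varphi'(1)\ne0$. The rank is at most one on $U$, and the gradients at the $d$ coordinate vectors are orthogonal and of equal length.

\begin{theorem}\label{thm:low}
Let $\sigma=1$ and $d>k$. There is $c=c(k)>0$ such that the following hold for every algorithm and every $n$.
\begin{enumerate}
\item[(a)] Some $r$ satisfying \eqref{R} and \textup{(C)} with $\alpha=c$ has $R(n)\ge c\,n^{\frac{k+2}{k+4}}$.
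\item[(b)] Some $r$ with $1$-Lipschitz Hessian, with $\rank H\le k$ on $U$ and with $\sigma_k(H)\ge c$ on $B(0,1/8)$ has $R(n)\ge c\min\{n,4^d\}$. This $r$ also satisfies the conditioning assumption of \cite{TSG}: the average of $\nabla r\nabla r^T$ over the unit sphere has $k$th singular value at least $c/d$.
\end{enumerate}
\end{theorem}

\section{Analysis}\label{sec:analysis}

\subsection{Counting the leaves}
Here we assume only \eqref{R}. On the set where the rank is $k$, put
\[
J=\frac1{\sigma_1(H)\cdots\sigma_k(H)} .
\]
By Lemma~\ref{lem:leaf}, $J=|\det Q|$ on each leaf. We first construct a measure $dL$ on $\cL$ such that
\begin{equation}\label{eq:coarea}
\int_Uf(x)\,dx=\int_{\cL}\Big(\int_LfJ\Big)\,dL\qquad\text{for all Borel }f\ge0 .
\end{equation}
Integrals over subsets of a flat are with respect to Lebesgue measure on that flat.

Let $x$ have rank $k$, and let $D$ be a small open $k$-dimensional disc centred at $x$ and orthogonal to $L_x$. Then $\nabla r$ embeds $D$ in $\R^d$, and the leaves through $D$ are transversal to it. Their union $O$ is open, since $P$ is continuous and transversal intersections persist under perturbation. The map $\nabla r:O\to\nabla r(D)$ is a submersion whose fibres are the leaves and whose normal Jacobian is $1/J$. So the coarea formula gives \eqref{eq:coarea} on $O$, with $dL$ the $k$-dimensional volume on $\nabla r(D)$. Countably many such sets $O$ cover the points of rank $k$, and we assign each leaf to the first set containing it. The remaining points of $U$ form a null set by \eqref{R}. This proves \eqref{eq:coarea}.

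The idea is now to lower the dimension in \eqref{eq:coarea} from $d$ to a number bounded in terms of $k$. Let $m$ be the largest integer such that
\[
m\le\min\{d-k,\ k(k+1)/2+1\}\qquad\text{and}\qquad d-k-m\text{ is even}.
\]
Then $m\ge\min\{d-k,k(k+1)/2\}$. The affine map $Q$ takes values in a space of dimension $k(k+1)/2$. Hence each leaf $L$ has an $m$-dimensional subspace $W_L$ of its directions such that $J$ is constant along all directions of $L$ orthogonal to $W_L$. Locally $A$ and $Q$ can be chosen continuously in $L$, so $W_L$ can be chosen measurably.

\begin{lemma}\label{lem:descent}
Let $B(y,\sqrt{t_0})\subset U$, and let $y_L$ be the point of the affine hull of $L$ nearest to $y$. For $0<t\le t_0$,
\[
G(t):=\int_{\cL}\Big(\int_{(y_L+W_L)\cap B(y,\sqrt t)}J\Big)\,dL=\omega_{m+k}\,t^{(m+k)/2}.
\]
\end{lemma}
\begin{proof}
Write $d-k-m=2j$. If $j=0$, this is \eqref{eq:coarea} for the indicator of $B(y,\sqrt t)$. Let $j\ge1$, and set $G(t)=0$ for $t\le0$. A point of $L$ has the form $y_L+w+v$, where $w\in W_L$ and $v$ lies in the remaining $2j$ directions of $L$. Its squared distance from $y$ is $|y_L+w-y|^2+|v|^2$, and $J$ does not depend on $v$. So \eqref{eq:coarea} and Tonelli's theorem give
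\[
\omega_d\,t^{d/2}=\int_{\R^{2j}}G(t-|v|^2)\,dv=\frac{\pi^j}{(j-1)!}\int_0^t(t-s)^{j-1}G(s)\,ds\qquad(0<t\le t_0).
\]
Slicing a $d$-dimensional ball shows that $G_0(t)=\omega_{m+k}t^{(m+k)/2}$ satisfies the same equation. The function $G$ is nondecreasing, so the equation forces it to be finite on $(0,t_0)$. Differentiating $j$ times gives $G=G_0$ almost everywhere. By monotone convergence $G$ is left continuous, so $G=G_0$ on $(0,t_0]$.
\end{proof}

The fact that the Jacobian is a polynomial along the normal spaces of a submanifold, here the image of $\nabla r$, is the starting point of Weyl's tube formula \cite{Weyl}. Lemma~\ref{lem:descent} resembles the integral of a Thom form \cite{MQ}. What matters for us is that its integrand is positive and its value is bounded in terms of $k$ and $t$ alone.

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Let $J_L=\sup_LJ$. Define $d\mu=J_L\,dL$ on $\cL(0,1+\nu/2)$, and $\mu=0$ elsewhere.

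Apply Lemma~\ref{lem:descent} with $y=0$ and $t=(1+\nu)^2$. For $L\in\cL(0,1+\nu/2)$, the $m$-dimensional disc $D_L=(y_L+W_L)\cap U$ has radius at least $\sqrt\nu$. The orthogonal projection of $L$ onto $y_L+W_L$ is $D_L$, so $J_L=\sup_{D_L}J$. On $D_L$ the function $J$ is the absolute value of a polynomial of degree at most $k$ in $m$ variables. All norms on this finite-dimensional space are equivalent. After rescaling the disc, we conclude that $J_L$ is at most $C_k$ times the average of $J$ over $D_L$, where $C_k$ depends only on $k$. Therefore
\[
\mu(\cL)\le C_k\,\frac{\omega_{m+k}(1+\nu)^{m+k}}{\omega_m\,\nu^{m/2}}\le C .
\]

Now let $y\in B$ and $\eps\le\nu/2$, so that $\cL(y,\eps)\subset\cL(0,1+\nu/2)$. Lemma~\ref{lem:descent} with $t=\eps^2$ gives $\omega_{m+k}\eps^{m+k}\le\omega_m\eps^m\mu(\cL(y,\eps))$, which is (a). By \eqref{eq:coarea}, the density in (b) is at most $\omega_{d-k}\eps^{d-k}/(\omega_d\eps^d)\le(\sqrt d/\eps)^k$.
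\end{proof}

\subsection{Analysis of leaf recovery phase}\label{sec:phase1}
In Sections~\ref{sec:phase1}--\ref{sec:total} we assume \eqref{R} and (C), and fix
\begin{equation}\label{eq:par}
\Lambda=\frac1{\alpha\nu},\qquad\rho=\frac1{16\Lambda^2},\qquad\delta=\frac{\alpha\rho}{14},\qquad\gamma=\delta^2 .
\end{equation}
We estimate a single leaf from the singular vectors of a matrix of nearby gradients. This is a local version of the scheme of \cite{FSV,TSG}, and its analysis is in the appendix.

\begin{lemma}\label{lem:probe}
There is a procedure \textsc{Probe} which, given $x$ with $|x|\le1-\delta$, plays $\Ot(d^7\alpha^{-5k-60})$ rounds and returns a vector $\widehat p_x$ and an orthogonal projection $\widehat P_x$ of rank $k$. With probability at least $1-n^{-2}$,
\[
|\widehat p_x-\nabla r(x)|\le\gamma\qquad\text{and}\qquad\|\widehat P_x-P(x)\|\le\gamma .
\]
\end{lemma}

\subsection*{Moving between leaves}
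We represent the leaf of $x$ by its \emph{centre} $\pi(x)=P(x)x$, the point of the leaf nearest to the origin. By Lemma~\ref{lem:leaf}, $\pi$ maps $B$ into $B$, is constant on leaves, and is $2\Lambda$-Lipschitz on $B$.

PHASE 1 keeps a list of \emph{nodes}, which initially contains only $0$. Each node $a$ is processed once, as follows. Call \textsc{Probe}$(a)$, and take a $\gamma$-net $V_a$ of the closed ball of radius $2\delta$ in the range of $\widehat P_a$. For each $y\in a+V_a$ with $|y|\le1-\delta$, call \textsc{Probe}$(y)$ and form the \emph{candidate} $\widehat P_yy$. The candidate becomes a node if its distance from every existing node exceeds $\delta/2$. The phase ends when all nodes have been processed.

\begin{proposition}\label{prop:phase1}
Suppose that all calls of \textsc{Probe} succeed. Then PHASE 1 creates $O((\Lambda/\delta)^k)$ nodes and lasts $\Ot(d^7\alpha^{-12k-60})$ rounds. At its end, for every $x\in B$ there is a node $a$ with
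\begin{equation}\label{eq:node}
|\widehat p_a-\nabla r(x)|\le7\delta,\qquad\|\widehat P_a-P(x)\|\le7\Lambda\delta .
\end{equation}
\end{proposition}
\begin{proof}
Each node has norm at most $1-\delta$, and lies within $\gamma$ of a centre $b$ with $|b|\le1-\delta$. The centres belonging to different nodes are at least $\delta/2-2\gamma\ge\delta/4$ apart. Every leaf in $\cL(b,\delta/(16\Lambda))$ has its centre at distance less than $\delta/8$ from $b$. These sets of leaves are therefore disjoint, and Theorem~\ref{thm:geo}(a) bounds the number of nodes by $O((\Lambda/\delta)^k)=O(\alpha^{-4k})$. Each node needs $O((\delta/\gamma)^k)=O(\alpha^{-3k})$ calls. This gives the duration.

Let $\Sigma=\pi(\{|x|\le1-5\delta\})$. We claim that if $b\in\Sigma$ is within $2\delta$ of a node $a$, then it is within $\delta$ of some node. Choose $v\in V_a$ within $\gamma$ of $\widehat P_a(b-a)$, and put $y=a+v$. Then $|y-b|\le4\delta$, so $y$ is probed. The point $y'=y-P(b)(y-b)$ lies in $B\cap L_b$, so $\pi(y')=b$. Since $y-b$ is within $\gamma$ of $(I-\widehat P_a)(a-b)$,
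\[
|y-y'|\le2\delta\,\|P(b)-\widehat P_a\|+\gamma\le2\delta(2\Lambda\delta+\gamma)+\gamma\le6\Lambda\delta^2 .
\]
Hence $|\widehat P_yy-b|\le\gamma+|\pi(y)-\pi(y')|\le13\Lambda^2\delta^2\le\delta/2$. Every candidate ends up within $\delta/2$ of a node, which proves the claim.

The set $\Sigma$ is connected and contains the node $0$. The distance to the set of nodes is continuous, and by the claim it takes no value in $(\delta,2\delta]$ on $\Sigma$. It is therefore at most $\delta$ on $\Sigma$. Given $x\in B$, choose a node $a$ within $\delta$ of $\pi((1-5\delta)x)$. Then \eqref{eq:node} follows, because $\nabla r$ and $P$ are constant on leaves and have Lipschitz constants $1$ and $\Lambda$.
\end{proof}

\subsection{Analysis of optimization phase}\label{sec:phase2}
A \emph{patch} is a map from a Euclidean ball into $B$. Fix $0<h\le\rho$. Our first patch is the identity map of $B$. The others come from the nodes $a$ with $\widehat p_a\ne0$. For such a node put
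\[
e=\widehat p_a/|\widehat p_a|,\qquad Z=e^\perp\cap\ker\widehat P_a,\qquad\psi(y)=y+\sqrt{1-|y|^2}\;e\quad(y\in e^\perp,\ |y|\le2\rho).
\]
The orthogonal complement $W$ of $Z$ in $e^\perp$ has dimension at most $k$. For every $u$ in an $h$-net of the ball of radius $\rho$ in $W$, we include the patch
\[
z\mapsto\psi(u+z),\qquad z\in Z,\ |z|\le\rho .
\]
If PHASE 1 succeeds, the number of patches is
\begin{equation}\label{eq:K}
K=O\big((\Lambda/\delta)^k(\rho/h)^k\big)=O\big(\alpha^{-2k}h^{-k}\big).
\end{equation}

\begin{proposition}\label{prop:patch}
If PHASE 1 succeeds, then the composition of $r$ with some patch is concave and has maximum at least $r^*-2h^2$.
\end{proposition}
\begin{proof}
If $r$ is concave, take the identity patch. Otherwise $H$ has a positive eigenvalue somewhere. Its signature is constant on $U$ by \eqref{R} and (C), so it has an eigenvalue at least $\alpha$ everywhere. For $\alpha'<\alpha$ the function $r(x)-\frac{\alpha'}2|x|^2$ then has no local maximum in the interior of $B$. Letting $\alpha'\to\alpha$ gives
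\[
r(x)\le r^*-\tfrac\alpha2(1-|x|^2)\qquad(x\in B).
\]
Consequently $|x^*|=1$ and $\nabla r(x^*)=\lambda x^*$ with $\lambda\ge\alpha$.

Take the node $a$ given by \eqref{eq:node} for $x=x^*$. Then $|e-x^*|\le14\delta/\alpha=\rho$, so $x^*=\psi(y^*)$ with $|y^*|\le\rho$. Let $|y|\le2\rho$ and $s=\sqrt{1-|y|^2}\ge0.99$. For a unit vector $\xi\in e^\perp$ we have $\partial_\xi\psi=\xi-s^{-1}\ip y\xi e$ and
\begin{equation}\label{eq:second}
\partial_\xi^2(r\circ\psi)=\ip{\partial_\xi\psi}{H(\psi)\,\partial_\xi\psi}-\kappa\,\ip{\nabla r(\psi)}e,\qquad\kappa=\frac1s+\frac{\ip y\xi^2}{s^3}\in[1,s^{-3}].
\end{equation}
Since $|\psi(y)-x^*|\le6\rho$, we have $\ip{\nabla r(\psi)}e\ge\alpha-7\rho\ge\alpha/2$. If $\xi\in Z$, then $\widehat P_a\xi=0$, and so
\[
|P(\psi)\,\partial_\xi\psi|\le6\Lambda\rho+7\Lambda\delta+4\rho\le11\Lambda\rho .
\]
The first term of \eqref{eq:second} is then at most $121\Lambda^2\rho^2\le\alpha/2$. Thus $r$ is concave on every patch of the node $a$.

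Finally, $y^*$ is an interior maximizer of $r\circ\psi$, so the gradient vanishes there, and \eqref{eq:second} is at most $3$ in absolute value. Write $y^*=u^*+z^*$ with $u^*\in W$ and $z^*\in Z$. A net point $u$ within $h$ of $u^*$ satisfies $r(\psi(u+z^*))\ge r^*-\frac32h^2$.
\end{proof}

\subsection*{Choosing among the patches}
We use the following result of Fokkema, van der Hoeven, Lattimore and Mayo \cite[Theorem~2, symmetric case]{FHLM}, after rescaling. For a concave mean reward with values in $[-1,1]$ on a Euclidean ball of dimension at most $d$, and noise as above, a polynomial time algorithm has regret at most $d^{3/2}\sqrt T\,\mathrm{polylog}(T,d,1/p)$ over $T$ rounds, with probability at least $1-p$. Restart it with doubling horizons. With probability at least $1-1/n$, its regret is then at most $\beta\sqrt t$ at all times $t\le n$, for a known $\beta=\Ot(d^{3/2})$.

PHASE 2 runs one copy of this algorithm on each patch. A copy that fails to return an arm within its time bound plays an arbitrary arm. The copies play in sweeps, with each active copy playing once per sweep. Let $Y_i(t)$ be the total reward observed by copy $i$ in its first $t$ plays. After sweep $t$ we discard every active copy $i$ with
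\begin{equation}\label{eq:elim}
Y_i(t)<\max_{j\text{ active}}Y_j(t)-3\beta\sqrt t-2h^2t .
\end{equation}
This is a simple form of regret balancing \cite{PDGB}. Combining local algorithms in this way is also the approach of \cite{LWS}. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:elim}
If the conclusion of Proposition~\ref{prop:patch} holds and $\beta^2\ge2\log(2Kn^2)$, then the expected regret of PHASE 2 is $O(\beta\sqrt{Kn}+nh^2+K)$.
\end{lemma}

\subsection{Bounding the total regret}\label{sec:total}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $h=(\beta^2\alpha^{-2k}/n)^{1/(k+4)}$. If $h>\rho$, then $n=\Ot(d^3\alpha^{-4k-8})$, and the trivial bound $R(n)\le2n$ suffices. Let $h\le\rho$.

At most $n$ calls of \textsc{Probe} are started. They all succeed with probability at least $1-1/n$, so failure contributes at most $2$ to the regret. On success, PHASE 1 costs $\Ot(d^7\alpha^{-12k-60})$ by Proposition~\ref{prop:phase1}, whether or not it ends before round $n$. By \eqref{eq:K} we have $K=O(nh^4/\beta^2)=O(n)$, so we may take $\beta$ large enough for Lemma~\ref{lem:elim}. The cost of PHASE 2 is then
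\[
O(nh^2)=O\Big(\beta^{\frac4{k+4}}\,\alpha^{-\frac{4k}{k+4}}\,n^{\frac{k+2}{k+4}}\Big).
\]
Adding the two costs gives the bound. Apart from the convex bandit algorithm, the computation consists of singular value decompositions and grids in at most $k$ dimensions.
\end{proof}

\begin{algorithm}[ht]
\caption{CAB-LLP}
\textbf{Input:} $d,k,n,\nu,\alpha$. Set $\Lambda,\rho,\delta,\gamma$ by \eqref{eq:par}, and $h=\min\{\rho,(\beta^2\alpha^{-2k}/n)^{1/(k+4)}\}$.

\textbf{PHASE 1 (Leaf recovery phase)}
\begin{itemize}
\item Start with the node $0$. While some node $a$ is unprocessed, probe $a$ and every $y\in a+V_a$ with $|y|\le1-\delta$.
\item Add $\widehat P_yy$ as a node whenever it is farther than $\delta/2$ from all nodes.
\end{itemize}
\textbf{PHASE 2 (Optimization phase)}
\begin{itemize}
\item Form the patches of Section~\ref{sec:phase2}, and start a convex bandit algorithm on each.
\item Play the active copies in sweeps until round $n$, discarding copies by \eqref{eq:elim}.
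\end{itemize}
\end{algorithm}

\subsection{Degenerate Hessians}
Under (C$_q$) we have no Lipschitz bound on $P$, so we cannot walk from leaf to leaf. Instead we cover the ball greedily by neighbourhoods of leaves, and use Theorem~\ref{thm:geo}(b) to bound the number of steps. The counting is in the spirit of the coverability argument of \cite{XFBJK}.

We need a standard perturbation bound. Let $Y$ have rank $k$, let $P$ project onto its range, and let $\widehat P$ project onto the top $k$ left singular vectors of $\widehat Y$. Since $\|(I-\widehat P)Y\|\le2\|\widehat Y-Y\|$,
\begin{equation}\label{eq:wedin}
\|\widehat P-P\|=\|(I-\widehat P)P\|\le2\|\widehat Y-Y\|/\sigma_k(Y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:deg}]
Let $\eps=(d^{k/2+9}\alpha^{-6}/n)^{1/(k+6q+8)}$ and $\tau=\alpha\eps^q$. As $k,q\ge1$, it suffices to prove $R(n)=\Ot(n\eps^2)$. This is trivial unless $\eps<\nu/8$, which we assume.

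\emph{The algorithm.} Fix an $\eps$-net $\mathcal X$ of $\{|x|\le1-2\eps\}$ with at most $(3/\eps)^d$ points, all initially uncovered. In step $i$, choose an uncovered point $z_i\in\mathcal X$, and draw $y_i$ uniformly from $B(z_i,\eps)$. Estimate $r(y_i)$ and $\nabla r(y_i)$ within $\eps^2$, and $H(y_i)$ within $\tau\eps/4$. Call the estimates $\widehat r_i,\widehat p_i,\widehat H_i$. \emph{Accept} the step if $\sigma_k(\widehat H_i)\ge3\tau/4$. In that case let $\widehat P_i$ project onto the top $k$ singular vectors of $\widehat H_i$, and mark as covered every $z\in\mathcal X$ with $|\widehat P_i(z-y_i)|\le3\eps$. Once all of $\mathcal X$ is covered, maximize
\[
\widehat\ell_i(x)=\widehat r_i+\ip{\widehat p_i}{x-y_i}\quad\text{over accepted $i$ and}\quad x\in T_i=\{x\in B:|\widehat P_i(x-y_i)|\le6\eps\},
\]
and play the maximizer in all remaining rounds.

\emph{The cost of a step.} Use finite differences with spacing $t=\tau\eps/(24d)$, estimating each of the $O(d^2)$ required values within $t^3$. Since $H$ is $1$-Lipschitz, second differences give its entries within $6t$, and central differences give the partial derivatives of $r$ within $2t^2$. These accuracies suffice. With $\Ot(d^8(\tau\eps)^{-6})$ rounds per step, all estimates are accurate with probability at least $1-1/n$. On that event, every step with $\sigma_k(H(y_i))\ge\tau$ is accepted. Every accepted step has $\sigma_k(H(y_i))\ge\tau/2$, and hence $\|\widehat P_i-P(y_i)\|\le\eps$ by \eqref{eq:wedin}.

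\emph{The number of steps.} Given the past, consider the law of $L_{y_i}$ restricted to the event $\sigma_k(H(y_i))\ge\tau$. Let $f_i$ be its density with respect to $\mu$. By (C$_q$) and Theorem~\ref{thm:geo}(b),
\[
\tfrac12\le\int f_i\,d\mu\le1,\qquad f_i\le D\,\mathbf 1_{\cL(z_i,\eps)},\qquad D=(\sqrt d/\eps)^k .
\]
Say that step $i$ \emph{hits} $z\in\mathcal X$ if $\sigma_k(H(y_i))\ge\tau$ and $L_{y_i}\in\cL(z,\eps)$. The conditional probability of this is $w_i(z)=\int_{\cL(z,\eps)}f_i\,d\mu$. Since $(1-w)e^w\le1$, the process
\[
\mathbf 1\{\text{no step $i\le j$ hits }z\}\,\exp\Big(\sum_{i\le j}w_i(z)\Big)
\]
is a nonnegative supermartingale. Put $\Gamma=\log(n|\mathcal X|)=\Ot(d)$. By the maximal inequality and a union bound, with probability at least $1-1/n$ none of these processes ever exceeds $e^\Gamma$.

If the estimates are accurate, a point that is hit becomes covered. So $z_j$ is not hit before step $j$, and $\sum_{i<j}w_i(z_j)\le\Gamma$. If $S$ steps are taken, the Cauchy--Schwarz inequality gives
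\[
\frac{S^2}4\le\mu(\cL)\int\Big(\sum_{j\le S}f_j\Big)^2d\mu\le\mu(\cL)\,D\sum_{j\le S}\Big(1+2\sum_{i<j}w_i(z_j)\Big)\le CDS(1+2\Gamma).
\]
Hence $S=\Ot(d^{k/2+1}\eps^{-k})$. The steps use $\Ot(d^{k/2+9}\alpha^{-6}\eps^{-k-6q-6})=\Ot(n\eps^2)$ rounds in total.

\emph{The final arm.} Every $x\in B$ is within $3\eps$ of $\mathcal X$, so the sets $T_i$ cover $B$. If $x\in T_i$, then $|P(y_i)(x-y_i)|\le8\eps<\nu$, so $x$ is within $8\eps$ of a point $x'\in L_{y_i}$. By Lemma~\ref{lem:leaf}, the first order Taylor polynomials of $r$ at $x'$ and at $y_i$ coincide. Thus $|r-\widehat\ell_i|\le32\eps^2+3\eps^2$ on $T_i$, and the final arm has mean reward at least $r^*-70\eps^2$. The two failure events add at most $4$ to the regret.
\end{proof}

\subsection{Remarks on the tractability parameter $\alpha$}\label{sec:alpha}
Condition (C) fixes the signature of $H$, whereas (C$_q$) allows eigenvalues to change sign. We now show that (C$_q$) holds widely, with $\alpha$ polynomial in $1/d$. Let $\Delta(x)$ be the $k$th elementary symmetric function of the eigenvalues of $H(x)$. Under \eqref{R} we have $|\Delta|=\sigma_1(H)\cdots\sigma_k(H)\le\sigma_k(H)$.

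\begin{proposition}\label{prop:alpha}
Let $r$ be smooth, with $1$-Lipschitz Hessian, and assume \eqref{R}. Let $0<b\le1$. Suppose that $B$ is covered by $N$ convex subsets of $U$, and that for each of them there are a unit vector $v$ and an integer $0\le j\le q$ with $|\partial_v^j\Delta|\ge b$ throughout the set. Then \textup{(C$_q$)} holds with $\alpha=b\,(C_qN\sqrt d)^{-q}$, where $C_q$ depends only on $q$.
\end{proposition}
\begin{proof}
If $j\ge1$ and $|f^{(j)}|\ge b$ on an interval, then the set $\{|f|\le\tau\}$ has length at most $C_j'(\tau/b)^{1/j}$, with $C_j'$ depending only on $j$ \cite{CCW}. Let $\tau<b$, and apply this in each convex set to the lines parallel to $v$. The sets with $j=0$ contribute nothing. Since $\omega_{d-1}/\omega_d\le\sqrt d$, the fraction of a ball of radius $\eps$ on which $|\Delta|\le\tau$ is at most $\frac12C_qN(\tau/b)^{1/q}\sqrt d/\eps$, for a suitable $C_q>1$. Take $\tau=\alpha\eps^q$.
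\end{proof}

Suppose that $r$ is real analytic near $\overline U$ and that its Hessian has maximal rank $k$. Then $\Delta$ is a nonzero analytic function. So \eqref{R} holds, and by compactness a multiple of $r$ satisfies (C$_q$) for some $q$ and $\alpha$ that depend on $r$. If $r(x)=g(Ax)$ for a fixed smooth $g$ such that $\det\nabla^2g$ vanishes to order at most $q$, then $N$ and $b$ do not depend on $d$, and $\alpha$ is of order $d^{-q/2}$.

Our classes do not contain every reward allowed in \cite{TSG}, where $g$ may be constant on an open set. Theorem~\ref{thm:low}(b) shows that such regions cannot be allowed in general, because a cap pointing in a new direction can hide behind one.

\section{Concluding Remarks}\label{sec:concl}
The directions in which a reward is curved need not be the same at every arm for the bandit problem to be tractable. If the Hessian has rank $k$ almost everywhere on a Euclidean ball, then its leaves form a $k$-dimensional family whose size is bounded independently of $d$. Under a local conditioning assumption, the player can find all of them with polynomially many plays.

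\subsection*{Improved regret bounds}
Only the exponent of $n$ in Theorem~\ref{thm:main} is shown to be optimal. We have not optimized the powers of $d$ and $1/\alpha$, which come largely from the finite differences in \textsc{Probe}. We do not know the best exponent under (C$_q$), and the algorithm of Theorem~\ref{thm:deg} searches a net of size exponential in $d$.

\subsection*{Future work}
Lemma~\ref{lem:descent} uses the Euclidean ball in an essential way. It would be interesting to know whether a bound polynomial in $d$ holds on the cube. The constants in Theorem~\ref{thm:geo} also deteriorate as $\nu\to0$, and we do not know whether the margin can be removed.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:leaf}}
\begin{proof}
(a) Near $x$ the $C^2$ map $\nabla r$ has constant rank $k$. By the rank theorem, $\nabla r=p\circ u$ near $x$, where $u$ is a $C^2$ submersion into $\R^k$ with connected fibres and $p$ is a $C^2$ embedding. Thus $H=Dp\,Du$. Since $H$ is symmetric, the tangent space $\ker H$ of a fibre is the orthogonal complement of the range of $Dp(u)$. This is constant along the fibre, so each fibre is an open subset of a flat.

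The function $\ip y{\nabla r(y)}-r(y)$ has gradient $H(y)y$, which is orthogonal to the fibres. It therefore equals $\phi(u(y))$ for a $C^2$ function $\phi$. Comparing gradients gives $Dp(u(y))^Ty=\nabla\phi(u(y))$. Differentiating once more gives
\[
Dp^T=Q\,Du,\qquad Q=\nabla^2\phi(u)-\sum_{i=1}^dy_i\nabla^2p_i(u).
\]
Hence $Q$ is invertible and $H=Dp\,Q^{-1}Dp^T$. On a fibre $u$ is constant, so $Q$ is affine in $y$. Let the rows of $A$ be any orthonormal basis of the range of $H(x)$. After a linear change of the coordinates $u$, we have $Dp(u(x))=A^T$. This proves (a) on a neighbourhood of $x$ in $L_x$.

Extend $Q$ affinely to $L_x$. Let $\Omega$ be the relative interior of the set of $y\in L_x$ at which
\[
\nabla r(y)=\nabla r(x),\qquad H(y)=P(x)H(y)P(x),\qquad AH(y)A^TQ(y)=I .
\]
These identities also hold at any $y\in L_x$ in the closure of $\Omega$. They show that $H(y)$ has rank $k$ and the same range as $H(x)$. So the local statement applies at $y$, with the same $A$. The affine map it provides agrees with $Q$ on a nonempty open subset of $L_x$, and therefore equals $Q$. Thus $y\in\Omega$. Since $L_x$ is connected, $\Omega=L_x$.

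(b) Let $x\in B$, and let $z$ be a unit vector in $\ker H(x)$. By (C) we have $\|Q\|\le1/\alpha$ on $L_x$, and $x\pm tz\in L_x$ for $0<t<\nu$. Letting $t\to\nu$ in
\[
\Big\|\sum_iz_i\nabla^2p_i(u(x))\Big\|=\frac{\|Q(x+tz)-Q(x-tz)\|}{2t}\le\frac1{\alpha t}
\]
shows that the bilinear map $(I-P)D^2p$ has norm at most $\Lambda$. Also $\|Du(x)\|=\|Q(x)^{-1}\|\le1$. Differentiate $P\,Dp=Dp$ at $x$ in a unit direction $v$. This gives $(\partial_vP)A^T=(I-P)D^2p[Du\,v,\cdot]$, so $\|(\partial_vP)P\|\le\Lambda$. The matrix $\partial_vP$ is symmetric, and $P^2=P$ shows that its diagonal blocks with respect to $P$ vanish. Hence $\|\partial_vP\|=\|(\partial_vP)P\|\le\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
Write $P=P(x)$, and set
\[
M=\lceil C\alpha^{-k}\log(2n/\alpha)\rceil,\qquad\zeta=\frac{\alpha\gamma}{32\sqrt M},\qquad s=\frac\zeta{2\Lambda d}.
\]
Draw $\xi_1,\dots,\xi_M$ independently and uniformly from the ball of radius $2\sqrt d$. On the unit ball of the range of $P$, the density of $P\xi_i$ is at least
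\[
\frac{\omega_{d-k}}{\omega_d}\,(2\sqrt d)^{-k}\Big(1-\frac1{4d}\Big)^{d/2}\ge c .
\]
By a union bound over an $(\alpha/16)$-net, with probability at least $1-n^{-2}/2$ every point of that unit ball is within $\alpha/8$ of some $P\xi_i$. Assume that this holds.

Let $X$ be the matrix with columns $s^{-1}(\nabla r(x+s\xi_i)-\nabla r(x))$. For $|y-x|\le2s\sqrt d$, Lemma~\ref{lem:leaf}(b) gives
\begin{equation}\label{eq:leak}
\|H(y)(I-P)\|\le\|P(y)-P\|\le\zeta/\sqrt d .
\end{equation}
So the columns of $(I-P)X$ have norm at most $2\zeta$.

Next we show that $\sigma_k(PX)\ge\alpha/4$. Let $v$ be a unit vector in the range of $P$, and put $f=\ip v{\nabla r}$. For $|y-x|\le s$ we have $|\nabla f(y)|\ge\alpha|P(y)v|>\alpha/2$. So the maximum of $f(y)-\frac\alpha2|y-x|$ over this ball lies on its boundary. This gives a unit vector $\xi$ with $f(x+s\xi)-f(x)\ge\alpha s/2$. Choose $i$ with $|P(\xi_i-\xi)|\le\alpha/8$. By \eqref{eq:leak},
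\[
|f(x+s\xi_i)-f(x+s\xi)|\le s(\alpha/8+3\zeta)\le\alpha s/4 .
\]
Hence the $i$th entry of $X^Tv$ is at least $\alpha/4$, as required.

The procedure estimates the gradients at $x$ and at the points $x+s\xi_i$ by forward differences with spacing $t=s\zeta/\sqrt d$. It estimates each value within $t^2/4$ by averaging. Each gradient then has error at most $t\sqrt d=s\zeta\le\gamma$. All arms used lie within $\delta$ of $x$. For failure probability $n^{-2}/2$, the number of rounds is
\[
\Ot(Md\,t^{-4})=\Ot(d^7\alpha^{-60}M^5)=\Ot(d^7\alpha^{-5k-60}).
\]
The resulting estimate $\widehat X$ of $X$ satisfies $\|\widehat X-PX\|\le4\zeta\sqrt M=\alpha\gamma/8$. Let $\widehat P_x$ project onto its top $k$ left singular vectors. Then \eqref{eq:wedin} gives $\|\widehat P_x-P\|\le\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:elim}}
\begin{proof}
Let $R_i(t)$ be the sum of $r^*-r(x)$ over the first $t$ arms of copy $i$. Let $o$ be the copy on the patch of Proposition~\ref{prop:patch}. With probability at least $1-2/n$, for all $i$ and $t\le n$,
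\[
|Y_i(t)-tr^*+R_i(t)|\le\beta\sqrt t\qquad\text{and}\qquad R_o(t)\le\beta\sqrt t+2h^2t .
\]
On this event $Y_o(t)\ge tr^*-2\beta\sqrt t-2h^2t$, while $Y_j(t)\le tr^*+\beta\sqrt t$ for all $j$. So $o$ is never discarded. Comparing with $o$, any copy $i$ that survives sweep $t$ has $R_i(t)\le6\beta\sqrt t+4h^2t$. A copy that plays $t_i$ times in total has survived sweep $t_i-1$, so $R_i(t_i)\le6\beta\sqrt{t_i}+4h^2t_i+2$. Sum over $i$, using $\sum_it_i\le n$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
Both parts use a standard change of measure. Suppose that $r_0\le0$ on $B$, and that $r_i=r_0+b_i$ for $1\le i\le K$, where $K\ge4$. Suppose also that $0\le b_i\le\eps$ on $B$, that $\max_Br_i=\eps$, and that the sets $S_i=\{x\in B:b_i(x)>0\}$ are disjoint. We claim that
\begin{equation}\label{eq:needle}
n\eps^2\le K/4\quad\Longrightarrow\quad R(n)\ge n\eps/2\ \text{ for some }r_i .
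\end{equation}
Under $r_0$, some $S_i$ is played at most $n/K$ times in expectation. The relative entropy of the history under $r_0$ with respect to that under $r_i$ is then at most $n\eps^2/(2K)\le1/8$. By Pinsker's inequality, under $r_i$ the set $S_i$ is played at most $n/K+n/4\le n/2$ times in expectation. Every other play loses at least $\eps$. This proves \eqref{eq:needle}. Below we write $u=(x_1,\dots,x_k)$.

(a) Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ for $t\le1/4$ and to $0$ for $t\ge1/2$. Define $F$ by $F(0)=-1$, $F'(0)=1/2$ and $F''(t)=\frac14\chi(t)(1-t)^{-3/2}$, where the last expression is read as $0$ for $t\ge1/2$. Put $g(u)=F(|u|^2)$. Then $\nabla^2g\succeq I$. Moreover $g(u)\le-\sqrt{1-|u|^2}$ for $|u|\le1$, with equality for $|u|\le1/2$.

Let $r_0=c_0(g(u)+x_{k+1})$, with $c_0>0$ small. Then $r_0\le0$ on $B$, and for each $|u|\le1/2$ it vanishes at $(u,\sqrt{1-|u|^2},0,\dots,0)$. Fix a smooth bump $0\le\varphi\le1$ supported in the unit ball of $\R^k$, with $\varphi(0)=1$. Take $K\ge ch^{-k}$ disjoint balls of radius $h$ in $\{|u|\le1/2\}$, with centres $u_i$. Put $b_i=\eps\,\varphi((u-u_i)/h)$, where $\eps=c_1h^2$. For small $c_1$ each $r_i$ satisfies \eqref{eq:smooth}, \eqref{R} and (C) with $\alpha=c_0/2$. Apply \eqref{eq:needle} with $h=c_2n^{-1/(k+4)}$ and $c_2$ small.

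(b) We adapt the cap construction of \cite{FSV}. Let $r_0=-c_0|u|^2\chi(u)$, where now $0\le\chi\le1$ is smooth, equals $1$ for $|u|\le1/8$ and vanishes for $|u|\ge1/4$. Let $\theta=1/64$. The ball of radius $4\theta$ in $\R^{d-1}$ contains $K=4^{d-1}$ points $y_i$ that are $\theta$-separated. The unit vectors $a_i=(\sqrt{1-|y_i|^2},y_i)$ are $\theta$-separated and lie within $1/8$ of the first coordinate vector.

Put $b_i=\eps\,\varphi(\ip{a_i}x)$, where $\varphi$ is smooth and nondecreasing, vanishes on $(-\infty,1-\theta^2/8]$, and has $\varphi(1)=1$. Then $S_i\subset B(a_i,\theta/2)$, so the sets $S_i$ are disjoint. On the support of $b_i$ in $U$ we have $x_1\ge\ip{a_i}x-1/4>1/2$, so this support is disjoint from that of $r_0$. Hence $\max_Br_i=\eps$, and the Hessian of $r_i$ has rank at most $k$ on $U$. For small constants $c_0$ and $\eps\le1/2$, it is $1$-Lipschitz and \eqref{eq:smooth} holds.

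For $|u|\le1/8$ we have $r_i=-c_0|u|^2$, so $\sigma_k(H)=2c_0$ there. The spherical average of $\nabla r_i\nabla r_i^T$ dominates the matrix whose upper left block is $4c_0^2\,\E[uu^T\mathbf 1\{|u|\le1/8\}]\succeq(c/d)I_k$ and whose other entries are zero. Apply \eqref{eq:needle} to the first $\min\{n,K\}$ rounds.
\end{proof}

\end{document}
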